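\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\C}{\mathcal{C}}
\journal{~}

\begin{document}
\begin{frontmatter}
\title{A short proof of the error bounds for latent class analysis by regularized spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The latent class model describes ordered categorical data whose subjects fall into hidden groups. Qing proposed two regularized spectral clustering algorithms for this model and stated error bounds for the classes and for the item parameters. We give a short proof of these bounds. It regresses each row of the regularized Laplacian on the true class profiles and then uses the eigenvector equation once. It needs no population singular vectors, no concentration bound for the Laplacian, and no Davis--Kahan theorem. Both bounds follow, in sharper form, for both algorithms and every regularizer, whenever the stated clustering bound is below an absolute constant. For the algorithm without row normalization, the clustering bound holds with no condition. The proviso is missing from the original statement, and two examples show that each of its other three assertions is false without it.
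\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Surveys and psychological tests record the responses of $N$ subjects to $J$ items on an ordered scale $\{0,1,\ldots,M\}$. The latent class model \cite{goodman} explains such data by $K$ hidden classes, each with its own profile of expected responses. Latent class analysis aims to recover the classes and their profiles.

Qing \cite{qing} introduced two algorithms for this task, LCA-RSC and LCA-RSCn. Theorem 1 of that paper bounds their clustering error and their error in the item parameters. Its proof follows the standard scheme from network analysis \cite{rohe,qin,lei,joseph,zhouamini}, which is the simplest earlier route we know. One computes the singular vectors of a population Laplacian and shows that the sample Laplacian is close to the population one. A Davis--Kahan theorem \cite{davis} then aligns the two sets of singular vectors, and lemmas on row normalization and K-means finish the argument. This gives only the clustering bound. For the item parameters, the proof in \cite{qing} reaches an extra term of order $\sqrt{K\Nmax/\Nmin}\geq1$, where $\Nmax$ and $\Nmin$ are the extreme class sizes, and then drops it. Sharper results are known for other spectral algorithms \cite{zhangzhou,lyu}, but they rest on leave-one-out or entrywise perturbation theory. This article makes three contributions:
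\begin{itemize}
\item We replace the population singular vectors, the Laplacian concentration bound, and the alignment step by one least squares regression. The two algorithms are treated together. The only result we quote is the matrix Bernstein inequality, which \cite{qing} also uses.
\item The same argument gives a complete proof of the item parameter bound, and it sharpens both bounds.
\item We show that the theorem of \cite{qing} cannot hold for all parameter values. We prove it whenever its clustering bound is below an absolute constant, and show that it can fail once that bound has order $\log^2N$.
\end{itemize}

Several ingredients are borrowed. Projecting the data on the true singular subspace is a device of Cai and Zhang \cite{cai}. The resulting splitting of the Gram matrix is used by Zhou and Chen \cite[Appendix B]{zhouchen} for heteroskedastic principal component analysis. Our Lemma \ref{identity} is an elementary instance of a $\sin\theta$ estimate \cite{davis}. Our Lemma \ref{kmeans} is a variant of the K-means arguments in \cite{rohe} and \cite[Lemma 5.3]{lei}. Both lemmas are proved here in a few lines.

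Section \ref{sec2} recalls the model. Section \ref{sec3} describes the algorithms and the regression. Section \ref{sec4} states the error bounds, Section \ref{sec5} gives the two examples, and Section \ref{sec6} concludes. \ref{AppA} contains the whole proof of the bounds, and \ref{AppB} verifies the examples.

\section{The latent class model (LCM)}\label{sec2}
The subjects $1,\ldots,N$ are partitioned into nonempty classes $\C_1,\ldots,\C_K$ of sizes $N_1,\ldots,N_K$. Subject $i$ has class $\ell(i)$, and $Z\in\{0,1\}^{N\times K}$ has $Z(i,k)=1$ exactly when $\ell(i)=k$. The item parameter matrix $\Theta\in[0,M]^{J\times K}$ has columns $\theta_1,\ldots,\theta_K$, the class profiles. As in \cite{qing}, it has rank $K$. Under $\mathrm{LCM}(Z,\Theta)$, the responses are independent and
\[
R(i,j)\sim\mathrm{Binomial}\bigl(M,\Theta(j,\ell(i))/M\bigr).
\]
Thus $R=Z\Theta'+E$, where $E$ has mean zero.

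We write $X_i$ for row $i$ of a matrix $X$, $\sigma_K(X)$ for its $K$-th largest singular value, and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $x\lesssim y$ means $x\leq Cy$ for an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Put
\[
\rho=\max_{j,k}\Theta(j,k),\qquad B=\Theta/\rho,\qquad \sigma=\sigma_K(\Theta)=\rho\sigma_K(B),\qquad \delta_k=\sum_j\Theta(j,k),
\]
and let $\delta_{\min},\delta_{\max}$ be the extreme values of $\delta_k$. For every $k$,
\begin{equation}\label{basic}
\sigma^2\leq\|\theta_k\|^2\leq\rho\delta_k\leq\rho^2J.
\end{equation}

\section{Methods}\label{sec3}
\subsection{Algorithms}
Fix a regularizer $\tau\geq0$; the default in \cite{qing} is $M\max(N,J)$. Let $D$ be the diagonal matrix of row sums of $R$. The algorithms of \cite{qing} have three steps.
\begin{enumerate}
\item Compute the matrix $\hat U$ of the top $K$ left singular vectors of $L_\tau=(D+\tau I)^{-1/2}R$.
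\item Apply K-means to the points $x_i=\hat U_i$ (LCA-RSC) or $x_i=\hat U_i/\|\hat U_i\|$ (LCA-RSCn), obtaining clusters $\hat\C_1,\ldots,\hat\C_K$.
\item Let column $\hat\theta_k$ of $\hat\Theta$ be the average of the responses $R_i'$ over $i\in\hat\C_k$.
\end{enumerate}
Zero rows stay zero under either scaling. K-means denotes a global minimizer of the sum of squared distances to the centers, as in \cite[Equation (2.2)]{lei}, the definition adopted in \cite{qing}. The original algorithms also truncate $\hat\Theta$ to $[0,M]$, which never changes an average of responses.

\subsection{Regression on the class profiles}
When the rows of a matrix are regressed on $K$ fixed vectors, the residuals are orthogonal to the fitted rows. The Gram matrix then has no cross term, which leads to the following lemma.
\begin{lem}\label{identity}
Let $L=Y\Phi'+W$, where $Y\in\mathbb R^{N\times K}$ and $\Phi\in\mathbb R^{J\times K}$ have rank $K$ and $W\Phi=0$. Then the top $K$ left singular vectors of $L$ satisfy, for some $K\times K$ matrix $A$,
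\[
\hat U=YA+\Gamma,\qquad \|\Gamma\|\leq\Bigl(\frac{\|W\|}{\sigma_K(Y)\sigma_K(\Phi)}\Bigr)^2.
\]
\end{lem}
We take the columns of $\Phi$ to be multiples of the class profiles. The coefficient row $Y_i$ then depends only on the responses of subject $i$, so it is easy to show that it is close to $Z_i$. The regression is used only in the analysis.

\section{Main results}\label{sec4}
The two errors of interest are
\[
\hat f=\min_\pi\max_k\frac{|\C_k\triangle\hat\C_{\pi(k)}|}{N_k},\qquad
\hat e=\min_\pi\frac{\|[\hat\theta_{\pi(1)},\ldots,\hat\theta_{\pi(K)}]-\Theta\|_F}{\|\Theta\|_F},
\]
where $\pi$ ranges over permutations of the labels. (The denominator of $\hat f$ is printed as $N_K$ in \cite{qing}. All our statements hold under either reading.) Set
\[
\lambda=\log(N+J),\qquad \beta=\frac{\Nmax}{\Nmin},\qquad \kappa=\frac{\tau+\delta_{\max}}{\tau+\delta_{\min}},\qquad
\varrho_\tau=\kappa\Bigl(1+\sqrt{\frac{MN}{\tau+\delta_{\min}}}\Bigr)^2,
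\]
\[
\varepsilon^2=\frac{\max(N,J)\lambda}{\rho\sigma_K^2(B)\Nmin}=\frac{\rho\max(N,J)\lambda}{\sigma^2\Nmin},\qquad f_\tau=\varrho_\tau K^2\beta\varepsilon^2.
\]
\begin{assum}\label{A1}
$\rho\max(N,J)\geq M^2\lambda$.
\end{assum}
In this notation, Theorem 1 of \cite{qing} asserts that under Assumption \ref{A1}, with probability $1-o((N+J)^{-3})$, both algorithms satisfy
\begin{equation}\label{claim}
\hat f=O(f_\tau)\qquad\text{and}\qquad\hat e=O(\sqrt K\,\varepsilon).
\end{equation}

Our proof uses one more quantity, the noise-to-signal ratio after the rows have been weighted:
\[
\alpha^2=\frac{\rho\max(\kappa N,J)\lambda}{\sigma^2\Nmin}.
\]
Clearly $1\leq\alpha^2/\varepsilon^2\leq\kappa$. Since $\delta_{\max}\leq MJ$, we also have $\kappa N\leq N+J\cdot MN/(\tau+\delta_{\min})$, and so $\alpha^2/\varepsilon^2\leq1+MN/(\tau+\delta_{\min})$. Multiplying the two upper bounds gives
\begin{equation}\label{alpha}
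\varepsilon\leq\alpha,\qquad\alpha^4\leq\varrho_\tau\varepsilon^4,\qquad\text{and hence}\qquad K^2\beta\alpha^2\leq f_\tau.
\end{equation}

The next lemma says that $\hat U$ is constant on classes up to two errors. One is small in every row, and the other is of second order.
\begin{lem}\label{expansion}
Under $\mathrm{LCM}(Z,\Theta)$, suppose that $K\alpha^2$ is below a sufficiently small absolute constant. With probability at least $1-2(N+J)^{-4}$, we have $\|E\|\lesssim\varepsilon\sigma\sqrt{\Nmin}$ and, for some $K\times K$ matrix $A$,
\[
\hat U=ZA+\Delta+\Gamma,\qquad\max_i\|\Delta_i\|\lesssim\alpha\sqrt{K/N},\qquad\|\Gamma\|_F\lesssim\sqrt K\,\alpha^2.
\]
\end{lem}

Our main result follows from this lemma.
\begin{thm}\label{main}
There is an absolute constant $c\in(0,1)$ such that, under $\mathrm{LCM}(Z,\Theta)$ and for every $\tau\geq0$, the following hold with probability at least $1-2(N+J)^{-4}$.
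\begin{description}
\item[(1)] If $f_\tau\leq c$, both algorithms satisfy both bounds in (\ref{claim}). More precisely,
\[
\hat f\lesssim f_\tau\varepsilon^2/K\qquad\text{and}\qquad\hat e\lesssim\varepsilon.
\]
\item[(2)] For any value of $f_\tau$, LCA-RSC satisfies $\hat f\lesssim f_\tau$, and LCA-RSCn satisfies $\min(\hat f,1)\lesssim f_\tau$.
\item[(3)] For any value of $f_\tau$, LCA-RSC with $\tau\geq M\max(N,J)$ satisfies $\min(\hat e,1)\lesssim\sqrt K\,\varepsilon$.
\end{description}
\end{thm}
Since $\varepsilon^2\leq f_\tau$, the bounds in part (1) are sharper than (\ref{claim}). Assumption \ref{A1} is not needed, and $K$, $M$, $\beta$, and $\kappa$ may all grow. The proviso $f_\tau\leq c$ excludes only cases in which (\ref{claim}) does not promise a small clustering error. A condition of this kind is explicit in \cite[Theorem 3.1]{lei}. It is also implicit in the proof in \cite{qing}, which takes a parameter $\varsigma$ to be small and then bounds $\varsigma^2$ by $O(f_\tau)$.

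In the following standard setting, $f_\tau\asymp\varepsilon^2\asymp\log N/(\rho N)$, so part (1) takes a simple form.
\begin{cor}
Let $\tau=M\max(N,J)$, $K=O(1)$, $\beta=O(1)$, $J\asymp N$, $\sigma_K^2(B)\asymp J$, and $\rho N/\log N\to\infty$. With probability $1-O(N^{-4})$, both algorithms satisfy
\[
\hat f=O\Bigl(\Bigl(\frac{\log N}{\rho N}\Bigr)^2\Bigr)\qquad\text{and}\qquad\hat e=O\Bigl(\sqrt{\frac{\log N}{\rho N}}\Bigr).
\]
\end{cor}
This clustering rate is the square of the one in \cite[Corollary 1]{qing}. We do not claim that it is optimal.

\section{Examples}\label{sec5}
Equation (\ref{claim}) makes four assertions, two for each algorithm. By Theorem \ref{main}(2), the clustering bound for LCA-RSC is always true. The examples below show that the other three are false without a proviso. Both have binary responses, with $M=\rho=1$, and satisfy Assumption \ref{A1}. Their conclusions hold with probability tending to one as the integer $t$ tends to infinity.

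\begin{exam}[Unbalanced classes]\label{ex1}
Let $K=2$, $N_1=t^3$, $N_2=t^2$, $q=\lceil t^2/\log t\rceil$, and $J=2q$. Take $\theta_1=(\mathbf 1_q,\frac12\mathbf 1_q)'$, $\theta_2=(\mathbf 0_q,\mathbf 1_q)'$, and the default $\tau$. Then $f_\tau\asymp\log^2t$ and $\varepsilon\to0$, but LCA-RSCn has $\hat f\gtrsim t/\log t$ and $\hat e\geq1/2$.
\end{exam}

\begin{exam}[No regularization]\label{ex2}
Let $K=3$, $N_1=N_2=N_3=t^3$, and $\tau=0$. Take five groups of items, of sizes $t,1,t,t,t^3$. On these groups, let $\theta_1,\theta_2,\theta_3$ have the values $(1,\frac12,0,0,0)$, $(0,0,1,0,1)$, and $(0,0,0,1,1)$. Then $\varepsilon\to0$, but both algorithms have $\hat e\geq1/2$.
\end{exam}

\section{Conclusion}\label{sec6}
One regression on the class profiles yields the clustering bound and the item parameter bound for both algorithms of \cite{qing}. The argument covers every regularizer and the whole range in which the stated clustering bound is small, and the examples show that the original statement can fail outside that range. Lemma \ref{identity} does not use the discrete form of $Z$, so it would be interesting to try the same argument for models with mixed memberships.

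\appendix
\section{Proofs under LCM}\label{AppA}
\subsection{Proof of Lemma \ref{identity}}
\begin{proof}
Since $W\Phi=0$, we have $LL'=Y\Phi'\Phi Y'+WW'$. The second term is positive semidefinite, so $\sigma_K(L)\geq\sigma_K(Y)\sigma_K(\Phi)$. If $\hat\Sigma$ holds the top $K$ singular values of $L$, then
\[
\hat U=LL'\hat U\hat\Sigma^{-2}=Y\bigl(\Phi'\Phi Y'\hat U\hat\Sigma^{-2}\bigr)+WW'\hat U\hat\Sigma^{-2}.
\]
Take $A$ to be the matrix in parentheses and $\Gamma$ to be the last term.
\end{proof}

\subsection{Proof of Lemma \ref{expansion}}
We use the matrix Bernstein inequality.
\begin{thm}[{\cite[Theorem 1.6]{tropp}}]\label{bern}
Let $H_1,\ldots,H_n$ be independent $d_1\times d_2$ random matrices with mean zero and $\|H_a\|\leq r$. Suppose that $\|\sum_a\mathbb EH_aH_a'\|\leq v$ and $\|\sum_a\mathbb EH_a'H_a\|\leq v$. Then, for $u\geq0$,
\[
\mathbb P\Bigl(\Bigl\|\sum_aH_a\Bigr\|\geq u\Bigr)\leq(d_1+d_2)\exp\Bigl(\frac{-u^2/2}{v+ru/3}\Bigr).
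\]
\end{thm}
In particular, if $d_1+d_2\leq N+J$ and $r^2\lambda\leq v$, the sum has norm at most $6\sqrt{v\lambda}$ with probability at least $1-(N+J)^{-5}$.

\begin{proof}[Proof of Lemma \ref{expansion}]
Define
\[
p_k=\sqrt{\frac{\tau+\delta_{\max}}{\tau+\delta_k}}\in[1,\sqrt\kappa],\qquad Q=\mathrm{diag}(p_1,\ldots,p_K),\qquad P=\mathrm{diag}(p_{\ell(1)},\ldots,p_{\ell(N)}),
\]
so that $PZ=ZQ$. Let $\Xi=\Theta(\Theta'\Theta)^{-1}$, so that $\Xi\Theta'$ is the orthogonal projection onto the span of the profiles.

\emph{The noise.} Each $E(i,j)$ is a sum of $M$ independent centered Bernoulli variables, whose variances add up to at most $\Theta(j,\ell(i))\leq\rho$. Expanding in these variables, we apply Theorem \ref{bern} with the following parameters:
\[
\begin{array}{c|cccc}
&E&PE&E_i\Xi&E_i\mathbf 1/\delta_{\ell(i)}\\\hline
v&\rho\max(N,J)&\rho\max(\kappa N,J)&K\rho/\sigma^2&\rho/\sigma^2\\
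r&1&\sqrt\kappa&\sqrt K\rho/\sigma^2&\rho/\sigma^2
\end{array}
\]
In the first two columns, $v$ bounds the row and column sums of the entry variances; here $p_k^2\delta_k\leq\delta_{\max}\leq\rho J$. The third column uses $\|\Xi\|_F^2\leq K/\sigma^2$ and $\|\Xi_j\|\leq\|\Theta_j\|/\sigma^2$. The fourth uses $1/\delta_k\leq\rho/\sigma^2$, from (\ref{basic}). Also, $\varepsilon\leq1$ and (\ref{basic}) give $\lambda\leq\rho N$ and $\rho\lambda\leq\sigma^2$, so $r^2\lambda\leq v$ in every column. A union bound over $2N+2$ events shows that, with the stated probability and for all $i$,
\[
\|E\|\leq6\varepsilon\sigma\sqrt{\Nmin},\qquad\|PE\|\leq6\alpha\sigma\sqrt{\Nmin},\qquad
\|E_i\Xi\|\leq\frac{6\sqrt{K\rho\lambda}}{\sigma},\qquad\Bigl|\frac{D(i,i)}{\delta_{\ell(i)}}-1\Bigr|\leq\frac{6\sqrt{\rho\lambda}}{\sigma}.
\]
The last bound is at most $6\alpha\leq1/2$. Hence the numbers $g_i=\sqrt{(\tau+\delta_{\ell(i)})/(\tau+D(i,i))}$ satisfy $g_i\leq2$ and $|g_i-1|\lesssim\sqrt{\rho\lambda}/\sigma$. Put $G=\mathrm{diag}(g_1,\ldots,g_N)$.

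\emph{The regression.} We have $\sqrt{\tau+\delta_{\max}}\,L_\tau=GPR=Y\Phi'+W$, where
\begin{equation}\label{regression}
\Phi=\Theta Q,\qquad Y=G(Z+PE\Xi Q^{-1}),\qquad W=GPE(I-\Xi\Theta').
\end{equation}
Here $W\Phi=0$, $\sigma_K(\Phi)\geq\sigma$, $\|W\|\lesssim\alpha\sigma\sqrt{\Nmin}$, and
\[
\|Y_i-Z_i\|\leq|g_i-1|+2\sqrt\kappa\,\|E_i\Xi\|\lesssim\frac{\sqrt{\kappa K\rho\lambda}}{\sigma}\leq\alpha\sqrt{\frac{K\Nmin}{N}}.
\]
Thus $\|Y-Z\|\lesssim\alpha\sqrt{K\Nmin}$. Since $\sigma_K(Z)=\sqrt{\Nmin}$ and $K\alpha^2$ is small, $\sigma_K(Y)\geq\sqrt{\Nmin}/2$. Lemma \ref{identity} now gives $\hat U=YA+\Gamma$ with $\|\Gamma\|\lesssim\alpha^2$, so $\|\Gamma\|_F\lesssim\sqrt K\alpha^2$. Finally, $\|A\|\leq\|\hat U-\Gamma\|/\sigma_K(Y)\lesssim\Nmin^{-1/2}$, so $\Delta=(Y-Z)A$ has the required row bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We need one fact about K-means.
\begin{lem}\label{kmeans}
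Suppose that $\|b_k-b_l\|\geq\frac45\|b_k\|$ for all $k\neq l$, and that
\[
s:=\Bigl(\sum_i\|x_i-b_{\ell(i)}\|^2\Bigr)^{1/2}<\frac1{10}\min_k\sqrt{N_k}\,\|b_k\|.
\]
Then the K-means clusters of $x_1,\ldots,x_N$ can be numbered so that $\hat\C_k$ contains every $i\in\C_k$ with $\|x_i-b_k\|\leq\|b_k\|/5$.
\end{lem}
\begin{proof}
Let $\hat x_i$ be the center assigned to $x_i$. The optimal cost is at most $s^2$, so the triangle inequality gives
\begin{equation}\label{cost}
\sum_i\|\hat x_i-b_{\ell(i)}\|^2\leq4s^2.
\end{equation}
Since $4s^2<N_k\|b_k\|^2/25$, some center $\mu_k$ has $\|\mu_k-b_k\|<\|b_k\|/5$. Therefore, if $\|x-b_k\|\leq\|b_k\|/5$ and $l\neq k$,
\begin{equation}\label{nearest}
\|x-\mu_k\|<\tfrac25\max(\|b_k\|,\|b_l\|)<\|x-\mu_l\|.
\end{equation}
Taking $x=b_k$ shows that $\mu_1,\ldots,\mu_K$ are distinct, so they are all the centers. An optimal solution assigns each point to a nearest center.
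\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a sufficiently small absolute constant $c_0$, and then take $c$ sufficiently small compared with $c_0$. Assume first that
\begin{equation}\label{small}
K\alpha^2\leq c_0\ \text{ for LCA-RSC},\qquad\beta K\alpha^2\leq c_0\ \text{ for LCA-RSCn},
\end{equation}
and work on the event of Lemma \ref{expansion}.

\emph{The classes.} We have $\|\hat U-ZA\|_F\lesssim\sqrt K\alpha$, so this norm is at most $1/9$. As $\hat U$ has orthonormal columns, the singular values of $ZA$ lie in $[8/9,10/9]$. They are also the singular values of the square matrix with rows $\sqrt{N_k}A_k$. In particular, $\sqrt{N_k}\|A_k\|\in[8/9,10/9]$.

Set $b_k=w_kA_k$, where $w_k=1$ for LCA-RSC and $w_k=1/\|A_k\|$ for LCA-RSCn. For $l\neq k$ and $i\in\C_k$,
\[
\|b_k-b_l\|\geq\frac89\frac{w_k}{\sqrt{N_k}}\geq\frac45\|b_k\|,\qquad\|x_i-b_k\|\leq2w_k\|\hat U_i-A_k\|.
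\]
For LCA-RSCn, the second inequality holds because $\|x_i-w_k\hat U_i\|\leq w_k\bigl|\|A_k\|-\|\hat U_i\|\bigr|$. It follows that $s\lesssim w_{\max}\sqrt K\alpha$, whereas $\sqrt{N_k}\|b_k\|\geq\frac89w_{\min}$. The ratio $w_{\max}/w_{\min}$ is $1$ for LCA-RSC and at most $\frac54\sqrt\beta$ for LCA-RSCn. By (\ref{small}), Lemma \ref{kmeans} applies.

A misclassified subject $i\in\C_k$ therefore has $\|\Delta_i+\Gamma_i\|>\|A_k\|/10\geq\frac4{45}\Nmax^{-1/2}$. Lemma \ref{expansion} and (\ref{small}) give $\|\Delta_i\|\leq\frac1{45}\Nmax^{-1/2}$, so $\|\Gamma_i\|^2\gtrsim1/\Nmax$. Hence the number $m$ of misclassified subjects satisfies $m\lesssim\Nmax\|\Gamma\|_F^2\lesssim\Nmax K\alpha^4$. With $\phi=\sum_k|\C_k\triangle\hat\C_k|/N_k$, we obtain
\begin{equation}\label{count}
\max(\hat f,\phi)\leq2m/\Nmin\lesssim\beta K\alpha^4.
\end{equation}

\emph{The item parameters.} Suppose that $\phi\leq1/2$, so that $|\hat\C_k|\geq N_k/2$. We have
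\[
\hat\theta_k-\theta_k=\frac1{|\hat\C_k|}\sum_{i\in\hat\C_k}E_i'+\frac1{|\hat\C_k|}\sum_{i\in\hat\C_k\setminus\C_k}(\theta_{\ell(i)}-\theta_k).
\]
The first term has norm at most $\|E\|/|\hat\C_k|^{1/2}\lesssim\varepsilon\sigma$. The norms of the second terms, summed over $k$, are at most $4\phi\|\Theta\|_F$. Since $\sqrt K\sigma\leq\|\Theta\|_F$,
\begin{equation}\label{theta}
\hat e\lesssim\varepsilon+\phi.
\end{equation}

\emph{Part (1).} If $f_\tau\leq c$, then (\ref{alpha}) gives (\ref{small}) and $\beta K\alpha^4\leq f_\tau\varepsilon^2/K\leq c\varepsilon$. So (\ref{count}) bounds $\hat f$ and shows that $\phi\leq\varepsilon/2\leq1/2$. Then (\ref{theta}) bounds $\hat e$.

\emph{Part (2).} For LCA-RSCn this follows from part (1). For LCA-RSC under (\ref{small}), it follows from (\ref{count}) and (\ref{alpha}). If instead $K\alpha^2>c_0$, then $\hat f\leq N/\Nmin\leq K\beta\leq f_\tau/c_0$ by (\ref{alpha}).

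\emph{Part (3).} We may assume that $K\varepsilon^2\leq c$. Here $\kappa\leq2$, so $\alpha^2\leq2\varepsilon^2$ and (\ref{small}) holds. A subject in $\C_k\cap\hat\C_l$ with $l\neq k$ contributes $1/N_k+1/N_l$ to $\phi$. By (\ref{nearest}) with $x=b_k$, it contributes at least a constant multiple of this to the sum in (\ref{cost}). Thus $\phi\lesssim s^2\lesssim K\varepsilon^2$, which makes $\phi\leq1/2$. Now (\ref{theta}) gives $\hat e\lesssim\varepsilon+K\varepsilon^2\lesssim\sqrt K\varepsilon$.
\end{proof}

\section{Proofs for the examples}\label{AppB}
\subsection{Proof for Example \ref{ex1}}
\begin{proof}
Here $\sigma^2\asymp q$, $\beta=t$, $\kappa\to1$, and $\varrho_\tau\asymp1$. Hence $\alpha^2\asymp\varepsilon^2\asymp(\log^2t)/t$ and $f_\tau\asymp\log^2t$. Put $h^2=t/q\asymp(\log t)/t$.

For $i\in\C_1$, let $\eta_i$ be $\sqrt t$ times the average of the last $q$ entries of $E_i$. These variables are independent and symmetric, with variance $h^2/4$ and fourth moment $O(h^4)$, so $\mathbb E|\eta_i|\asymp h$. Set $\eta_i=0$ on $\C_2$. By the inequalities of Hoeffding and Chebyshev, with probability tending to one,
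\[
\max_i|\eta_i|\leq h\sqrt\lambda=o(1),\qquad\sum_i\eta_i^2\lesssim Nh^2,\qquad\sum_i\eta_i=o(Nh),\qquad\sum_i|\eta_i|\gtrsim Nh.
\]

Lemma \ref{expansion} applies and gives $\|\hat U-ZA\|_F\to0$. So $\sqrt{N_k}\|A_k\|\to1$, and the unit vectors $b_k=A_k/\|A_k\|$ have inner product $o(1)$. For $i\in\C_1$, we have $E_i\Xi=(0,\eta_i/\sqrt t)$. By (\ref{regression}), $Y_iA$ is then a positive multiple of $b_1+(1+o(1))\eta_ib_2$, and its length has order $N^{-1/2}$. Normalizing $\hat U_i=Y_iA+\Gamma_i$ gives, uniformly over $\C_1$,
\[
x_i=b_1+\eta_ib_2+o(|\eta_i|)+O(\sqrt N\|\Gamma_i\|).
\]
On $\C_2$ we use only $\|x_i-b_1\|\leq2$. Both $N\|\Gamma\|_F^2\lesssim N\alpha^4$ and $N_2$ are $o(Nh^2)$. Hence the mean $\bar x$ of all the points is $b_1+o(h)$, and
\[
x_i-\bar x=\eta_ib_2+\xi_i,\qquad\sum_i\|\xi_i\|^2=o(Nh^2).
\]

Consider a partition into two clusters, of which $S$ is the smaller. Its K-means cost is $\sum_i\|x_i-\bar x\|^2-\frac N{N-|S|}T(S)^2$, where the factor $\frac N{N-|S|}$ lies in $[1,2]$ and
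\[
T(S)=|S|^{-1/2}\Bigl\|\sum_{i\in S}(x_i-\bar x)\Bigr\|=|S|^{-1/2}\Bigl|\sum_{i\in S}\eta_i\Bigr|+o(h\sqrt N)
\]
uniformly in $S$. Splitting the subjects according to whether $\eta_i>0$ gives $T\gtrsim h\sqrt N$. On the other hand, every $S$ has $T(S)\leq h\sqrt{\lambda|S|}+o(h\sqrt N)$. So both optimal clusters have size $\gtrsim N/\lambda\asymp t^3/\log t$.

Since $N_2=t^2$, this proves $\hat f\gtrsim t/\log t$. It also shows that all but a fraction $o(1)$ of each cluster lies in $\C_1$. The first $q$ entries of both columns of $\hat\Theta$ are therefore $1-o(1)$, while those of $\theta_2$ are zero. As $\|\Theta\|_F^2=9q/4$, we get $\hat e\geq2/3-o(1)$.
\end{proof}

\subsection{Proof for Example \ref{ex2}}
\begin{proof}
The eigenvalues of $\Theta'\Theta$ are $t$, $t+\frac14$, and $t+2t^3$, so $\varepsilon^2\asymp(\log t)/t$. The only random responses are those of $\C_1$ to the item in the second group. They split $\C_1$ into two parts, each of size at least $t^3/3$ with probability tending to one.

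The matrix $L_0L_0'$ is block diagonal, with blocks indexed by $\C_1$ and $\C_2\cup\C_3$. On $\C_1$, the rows of $L_0$ are two unit vectors with inner product $\sqrt{t/(t+1)}$. This block has rank two, and its nonzero eigenvalues are at least $\frac{t^3}3\bigl(1-\sqrt{t/(t+1)}\bigr)\gtrsim t^2$. The other block has nonzero eigenvalues $t^3\bigl(1\pm\frac{t^3}{t^3+t}\bigr)$. The larger has a constant eigenvector, and the smaller is less than $t$.

Thus the column space of $\hat U$ is spanned by the indicators of $\C_2\cup\C_3$ and of the two parts of $\C_1$. The rows of $\hat U$ take three mutually orthogonal values, and both algorithms return these three sets. Two columns of $\hat\Theta$ then vanish on the last $t^3$ items, and at least one of them must be matched with $\theta_2$ or $\theta_3$. Hence $\hat e^2\geq t^3/\|\Theta\|_F^2\to1/2$.
\end{proof}

\end{document}
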